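# When is a local likelihood estimate of a log-density local?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Asymptotic theory; Gaussian kernel; Local likelihood; Log-density estimation; Non-normal limit; Scale-space

**Abstract.** We study the local likelihood fit of degree $p$ to a smooth log-density at an interior point, when $h\to0$, $nh^d\to\infty$ and the kernel is radially nonincreasing with rapidly decreasing tails. On a bounded convex domain, the estimation error is asymptotically the projection of its linear approximation onto an explicit convex set. This gives a necessary and sufficient condition for the usual normal limit. For the Gaussian kernel on $(0,1)$ with $p\ge3$, the condition is $nh^{2p-3}\to\infty$. We find the limit laws in all other regimes; at the threshold they depend on the distance to the ends of the interval. On $\mathbb R^d$, with the Gaussian kernel and even $p\ge4$, the rate is no faster than $n^{-p/(2p+d)}$ wherever the $p$th derivative is positive in some direction.

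## 1. Introduction

Local likelihood estimates a log-density by fitting a polynomial of degree $p$ near each location (Loader, 1996; Hjort and Jones, 1996). Its asymptotic properties were studied further by Hall and Tao (2002) and Park et al. (2002). Loader's central limit theorem assumes a compactly supported kernel. Hjort and Jones give expansions for several local parameters under general regularity conditions, and advise some caution with the Gaussian kernel. Strähl et al. (2020) allow unbounded support for $p=2$ in any dimension, under an exponential moment condition on the kernel.

In scale-space analysis the Gaussian kernel is the standard choice, and small bandwidths are inspected along with large ones (Chaudhuri and Marron, 1999, 2000). Huh and Park (2015) built a SiZer map for the log-density in this way. They allow any degree $p$, integrate the fitted model over the whole of $[0,1]$, and obtain the standard deviation of their local linear slope by inserting the Gaussian kernel into Loader's theorem. For a linear smoother, passing from a compact kernel to a Gaussian one is harmless. Here, however, the kernel multiplies the exponential of a random polynomial. Is the fit still local?

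Our aim is to answer this question for a smooth density at an interior point, as $h\to0$ and $nh^d\to\infty$. For kernels that are radially nonincreasing and decay faster than every power, we obtain the following.

* On a bounded convex domain, the error of the estimator behaves like that of a *constrained* least squares fit (Theorem 1).
* On such a domain, the usual normal limit holds for all these bandwidths if and only if $K(v)\le Ce^{-c|v|^p}$ for some $c,C>0$. For other kernels we give the exact condition on $h$ (Theorem 2).
* For the Gaussian kernel on $(0,1)$ there is a transition at $h\asymp n^{-1/(2p-3)}$ when $p\ge3$, and a second one at $h\asymp n^{-1/(2p-5)}$ when $p\ge5$ is odd. We identify the limit in each regime, also as a process in location and scale near a point (Theorem 3 and Corollary 1).
* For the Gaussian kernel on $\mathbb R^d$ and even $p\ge4$, a constraint is present at every bandwidth. It limits the rate of convergence wherever the $p$th derivative of the log-density is positive in some direction (Theorem 4).

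Projections of normal vectors are familiar limits for constrained estimators (Chernoff, 1954; Geyer, 1994), and our proof follows the epi-convergence pattern used by Geyer. Junk (1998, 2000) showed that maximum entropy moment problems on unbounded domains degenerate, in particular near the Gaussian. Hayakawa and Takemura (2016) studied the boundary of parametric exponential-polynomial models on such domains. These works are closest to our Theorem 4. In Theorems 1–3 the model has no constraint at all: the criterion is finite and smooth for every polynomial, and the constraint appears only in the limit. To our knowledge, this effect and its threshold have not been described before.

Section 2 defines the estimator and illustrates the effect for the local cubic slope. Section 3 contains the theorems and their proofs. The Appendix computes the constants used in the illustration.

## 2. Local likelihood for a log-density

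### 2.1. The estimator

Let $X_1,\dots,X_n$ be independent with density $f$ on $\Omega\subset\mathbb R^d$, and let $g=\log f$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $p$, where $p\ge1$. For $x\in\Omega$, put $v_i=(X_i-x)/h$ and $J_h=(\Omega-x)/h$. The estimator $\hat P_n$ maximizes

$$
L_n(P)=\nu_n(P)-\int_{J_h}K e^{P}\,dv,\qquad \nu_n(P)=\frac1{nh^d}\sum_{i=1}^nK(v_i)P(v_i),\tag{2.1}
$$

over $\mathcal P$, and $\hat g(x)=\hat P_n(0)$. When $d=1$ we write $\hat P_n(v)=\sum_j\hat\beta_jh^jv^j$. For $\Omega=(0,1)$, (2.1) is the criterion of Huh and Park (2015) divided by $nh$. They introduce $f$ as a density on the real line, so we treat that domain as well.

The scale-space target at bandwidth $h$ is the maximizer $P_h$ of $EL_n$, which does not depend on $n$. When $d=1$ we write $P_h(v)=\sum_j\beta_{j,h}h^jv^j$.

Give $\mathcal P$ the inner product $\langle A,B\rangle=\int_{\mathbb R^d}ABK$. We write $\Pi_C$ for the projection onto a closed convex set $C$, and $Q^{[p]}$ for the homogeneous part of $Q$ of degree $p$. Define $\sigma_n$ and the random polynomial $\xi_n\in\mathcal P$ by

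$$
\sigma_n=\{nh^df(x)\}^{-1/2},\qquad 
\langle\xi_n,Q\rangle=\frac{\nu_n(Q)-E\nu_n(Q)}{\sigma_nf(x)}\quad(Q\in\mathcal P).
$$

The classical linear approximation is $\hat P_n-P_h\approx\sigma_n\xi_n$.

### 2.2. The local cubic slope

Take $\Omega=(0,1)$, $p=3$ and the standard normal kernel $\phi$. The noise in the coefficient of $v^3$ has order $(nh)^{-1/2}$. At the ends of $J_h$ this noise is multiplied by a factor of order $h^{-3}$, whereas $-\log\phi$ has order $h^{-2}$. The two balance when $nh^3\asymp1$. Informally, the fit can then match a large third moment by placing a tiny mass at an end of the interval, and the cubic coefficient stops responding to the data.

Theorem 3 makes this precise. If $\{nh^3f(x)\}^{1/2}\to\lambda\in[0,\infty]$, then

$$
\{nh^3f(x)\}^{1/2}(\hat\beta_1-\beta_{1,h})\Rightarrow Z_1-3\,\mathrm{med}\Big\{-\frac{\lambda}{2x},\,Z_3,\,\frac{\lambda}{2(1-x)}\Big\},\tag{2.2}
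$$

where $(Z_1,Z_3)$ is the normal vector described in the Appendix.

For $\lambda=\infty$ the limit is the classical one, with variance $55/(64\sqrt\pi)$. For $\lambda=0$ it is normal with variance $16/(64\sqrt\pi)$. In that regime, a pointwise 5% test based on the classical variance has limiting level about $0.0003$. For $0<\lambda<\infty$ the limit is not normal, and it depends on the location of both endpoints although $h\to0$.

These scales occur in ordinary maps. With $n=200$, $f(x)=1$, $x=1/2$ and $h=0.03$, the effective sample size is about 15, well above the SiZer cutoff of 5. At the corresponding value $\lambda=0.073$, the variable $Z_3$ in (2.2) is truncated with probability $0.54$. This figure evaluates the limit law and is not a simulation.

## 3. Asymptotic results

We use the following assumptions.

(A.1) $K$ is a bounded probability density, $K(v)$ is a nonincreasing function of $|v|$, and $|v|^NK(v)\to0$ as $|v|\to\infty$ for every $N$.

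(A.2) $f$ is bounded, and it is positive and $p$ times continuously differentiable in a neighborhood of $x$.

(A.3) $h=h_n\to0$ and $nh^d\to\infty$.

(A.4) $\Omega$ is bounded, open and convex.

Under (A.1)–(A.3), the Lindeberg theorem gives $\xi_n\Rightarrow\xi$, where $\xi$ is a centered nondegenerate normal element of $\mathcal P$ with $\mathrm{Var}\langle\xi,Q\rangle=\int K^2Q^2$. Put

$$
V(v)=1+\log\frac{K(0)}{K(v)}\in[1,\infty].
$$

Then $K=eK(0)e^{-V}$, and $V(v)/\log|v|\to\infty$ as $|v|\to\infty$.

For sets in $\mathcal P$, $C_n\to C$ means that every point of $C$ is a limit of points of $C_n$, and every subsequential limit of such points lies in $C$. We need two facts about closed convex sets containing the origin (Rockafellar and Wets, 1998, Theorem 4.18 and Proposition 4.9). Every sequence of such sets has a convergent subsequence. If $C_n\to C$, then $\Pi_{C_n}\to\Pi_C$ pointwise, and hence uniformly on bounded sets because projections are nonexpansive.

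We begin with a deterministic lemma. Let $\psi(y)=e^y-1-y$.

**Lemma 1.** *Assume (A.1). Let $J_n$ be open convex sets that eventually contain any given ball, and let $\epsilon_n\to0$ be positive. Let $A_n\in\mathcal P$ converge to a constant $\gamma$, with $\sup_n\sup_{J_n}A_n<\infty$. Define*

$$
\Psi_n(Q)=\epsilon_n^{-2}\int_{J_n}Ke^{A_n-\gamma}\psi(\epsilon_nQ)\,dv,\qquad
C_n=\{Q\in\mathcal P:A_n+\epsilon_nQ\le\gamma+V\text{ on }J_n\}.
$$

*Fix $M>0$. For large $n$, $0\in C_n$ and $\Psi_n(Q)-\langle\zeta,Q\rangle$ has a unique minimizer $\hat Q_n(\zeta)$ for every $\|\zeta\|\le M$. Moreover,*

$$
\sup_{\|\zeta\|\le M}\|\hat Q_n(\zeta)-\Pi_{C_n}\zeta\|\to0 .
$$

**Proof.** The $A_n$ are uniformly bounded above and converge to $\gamma$ on compact sets, while $V\ge1$ and $V\to\infty$. Hence, for large $n$,

$$
A_n\le\gamma+V/2\quad\text{on }J_n.\tag{3.1}
$$

In particular $0\in C_n$. We first prove three claims, each valid along any subsequence.

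(a) *If $Q_n\to Q$, then $\liminf\Psi_n(Q_n)\ge\|Q\|^2/2$.*

The integrand is nonnegative and converges pointwise to $KQ^2/2$, so Fatou's lemma applies.

(b) *If $Q_n\in C_n$, $Q_n\to Q$ and $0<\theta<1$, then $\Psi_n(\theta Q_n)\to\theta^2\|Q\|^2/2$.*

By (3.1), $A_n+\theta\epsilon_nQ_n\le\gamma+(1+\theta)V/2$ on $J_n$. Since $\psi(y)\le y^2\max(1,e^y)/2$, the integrand is at most a constant times $Q_n^2e^{-(1-\theta)V/2}$. Dominated convergence gives the claim.

(c) *If $Q_n$ and $\Psi_n(Q_n)$ are bounded and $0<\theta<1$, then $\theta Q_n\in C_n$ for large $n$.*

Suppose instead that $A_n+\theta\epsilon_nQ_n>\gamma+V$ at points $v_n\in J_n$, along a subsequence. Then $V(v_n)<\infty$. Also $|v_n|\to\infty$, because the left side tends to $\gamma$ on compact sets. Put $R_n=A_n+\epsilon_nQ_n$ and $\delta=(\theta^{-1}-1)/2$. From

$$
R_n=\theta^{-1}(A_n+\theta\epsilon_nQ_n)-(\theta^{-1}-1)A_n
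$$

and (3.1), we get $R_n(v_n)>\gamma+(1+\delta)V(v_n)$.

Let $\tau_n=|v_n|^{-p}$, and let $B_n$ be the ball with center $(1-\tau_n)v_n$ and radius $\tau_n$. For large $n$ the set $J_n$ contains the unit ball, so $B_n\subset J_n$ by convexity. On $B_n$ we have $|v|\le|v_n|$, and therefore $V(v)\le V(v_n)$. We also have $|v-v_n|\le2|v_n|^{1-p}$ there. The coefficients of $R_n$ are bounded, so its gradient is $O(|v_n|^{p-1})$ on $\{|v|\le|v_n|\}$. Thus $R_n\ge R_n(v_n)-O(1)$ on $B_n$, and

$$
\int_{J_n}Ke^{R_n}\,dv\ge c\,|v_n|^{-pd}e^{\delta V(v_n)}\to\infty .
$$

But this integral equals $\epsilon_n^2e^\gamma\Psi_n(Q_n)+\int_{J_n}Ke^{A_n}(1+\epsilon_nQ_n)\,dv$, which is bounded. This proves (c).

Now let $\|\zeta_n\|\le M$ be any sequence, and put $F_n(Q)=\Psi_n(Q)-\langle\zeta_n,Q\rangle$. The function $F_n$ is lower semicontinuous and convex, it is strictly convex where finite, and $F_n(0)=0$. By (a) and compactness, $F_n>0$ on the sphere $\|Q\|=2M+1$ for large $n$. So $F_n$ has a unique minimizer $\hat Q_n$, which lies inside that sphere, and $\Psi_n(\hat Q_n)$ is bounded.

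Put $Q_n^*=\Pi_{C_n}\zeta_n$, and take any subsequence along which $\zeta_n\to\zeta$, $\hat Q_n\to Q$ and $Q_n^*\to Q^*$. Apply (a) and (b) to the inequality $F_n(\hat Q_n)\le F_n(\theta Q_n^*)$, and then let $\theta\uparrow1$. This gives $\|Q-\zeta\|\le\|Q^*-\zeta\|$.

By (c), $\theta\hat Q_n\in C_n$ for large $n$, so the projection inequality gives

$$
\|\theta\hat Q_n-\zeta_n\|^2\ge\|Q_n^*-\zeta_n\|^2+\|\theta\hat Q_n-Q_n^*\|^2 .
$$

Letting $n\to\infty$ and then $\theta\uparrow1$, we conclude that $Q=Q^*$. ∎

The lemma connects with (2.1) as follows. Take $J_n=J_h$ and $\gamma=g(x)$, and define $\zeta_n$ by

$$
\epsilon_nf(x)\langle\zeta_n,Q\rangle=\nu_n(Q)-\int_{J_h}Ke^{A_n}Q\,dv.\tag{3.2}
$$

Then $L_n(A_n)-L_n(A_n+\epsilon_nQ)=\epsilon_n^2f(x)\{\Psi_n(Q)-\langle\zeta_n,Q\rangle\}$. The same identity holds for $EL_n$, with $E\nu_n$ in place of $\nu_n$.

Let $T_h(v)=\sum_{|\alpha|\le p}\partial^\alpha g(x)(hv)^\alpha/\alpha!$ be the rescaled Taylor polynomial, and let

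$$
\mathcal D_h=\{Q\in\mathcal P:\ Q\le V\text{ on }J_h\}.
$$

**Theorem 1.** *Assume (A.1)–(A.4). For small $h$, $P_h$ exists uniquely and $P_h=T_h+o(h^p)$. With probability tending to one $\hat P_n$ exists uniquely, and*

$$
\hat P_n=P_h+\Pi_{\mathcal D_h}(\sigma_n\xi_n)+o_P(\sigma_n).
$$

**Proof.** Since $\Omega$ is bounded, $T_h$ is uniformly bounded on $J_h$. By (A.2), the difference $f(x+hv)-e^{T_h(v)}$ is at most $C|hv|^p$ in absolute value on $J_h$, and it is $o(h^p)$ for each fixed $v$.

Apply Lemma 1 to $EL_n$ with $A_n=T_h$ and $\epsilon_n=h^p$. Dominated convergence in (3.2) gives $\zeta_n\to0$. Hence $P_h$ exists uniquely and $P_h=T_h+o(h^p)$. As $|v|=O(1/h)$ on $J_h$, the $P_h$ are also uniformly bounded on $J_h$.

The function $EL_n$ is differentiable, so $E\nu_n(Q)=\int_{J_h}Ke^{P_h}Q\,dv$ for all $Q$. Apply Lemma 1 to $L_n$ with $A_n=P_h$ and $\epsilon_n=\sigma_n$. Now (3.2) gives $\zeta_n=\xi_n=O_P(1)$, and therefore

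$$
(\hat P_n-P_h)/\sigma_n=\Pi_{C_n}\xi_n+o_P(1).
$$

The difference $P_h-\gamma$ is uniformly bounded on $J_h$ and tends to zero on compact sets. Thus $|P_h-\gamma|\le\eta_nV$ on $J_h$ for some $\eta_n\to0$. With $D_n=\sigma_n^{-1}\mathcal D_h$, this gives

$$
(1-\eta_n)D_n\subset C_n\subset(1+\eta_n)D_n .
$$

Along any subsequence on which $D_n$ converges, $C_n$ has the same limit. So $\Pi_{C_n}-\Pi_{D_n}\to0$ uniformly on bounded sets, and the result follows. ∎

The set $\mathcal D_h$ involves the tail of the kernel and the shape of the whole domain, but not $f$ or $n$. Its size relative to the noise is measured by

$$
\Lambda_n=\frac{m(h)}{\sigma_n},\qquad m(h)=\inf_{v\in J_h}\frac{V(v)}{(1+|v|)^p}.
$$

**Theorem 2.** *Assume (A.1)–(A.4).*

(i) *If $\Lambda_n\to\infty$, then $(\hat P_n-P_h)/\sigma_n\Rightarrow\xi$.*

(ii) *Otherwise, along a subsequence, $(\hat P_n-P_h)/\sigma_n$ converges to a law supported in a half-space. In particular, it has no nondegenerate normal limit.*

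(iii) *The convergence in (i) holds for every bandwidth sequence satisfying (A.3) if and only if $K(v)\le Ce^{-c|v|^p}$ for some $c,C>0$.*

**Proof.** (i) There is a constant $c_0$ such that $|Q(v)|\le c_0\|Q\|(1+|v|)^p$ for all $Q\in\mathcal P$. Hence $D_n$ contains the ball of radius $\Lambda_n/c_0$ about the origin, and Theorem 1 applies.

(ii) Along a subsequence, there are $M<\infty$ and $v_n\in J_h$ with $V(v_n)\le M\sigma_n(1+|v_n|)^p$. Since $V\ge1$, we have $|v_n|\to\infty$. Pass to a further subsequence with $v_n/|v_n|\to w$ and $D_n\to D$. Each $Q\in D_n$ satisfies $Q(v_n)\le M(1+|v_n|)^p$, so $D\subset\{Q:Q^{[p]}(w)\le M\}$. By Theorem 1, the limit is $\Pi_D\xi$.

(iii) As $h\downarrow0$, $m(h)$ decreases to $\inf_{\mathbb R^d}V(v)/(1+|v|)^p$. This infimum is positive exactly when the stated bound on $K$ holds, and in that case $\Lambda_n\to\infty$ under (A.3).

If the infimum is zero, put $m_n=m(n^{-1/(2d)})$ and choose $h$ with $nh^d=\min(n^{1/2},1/m_n)$. Then (A.3) holds and $m(h)\le m_n$. Thus $\Lambda_n^2\le f(x)m_n\to0$, and (ii) applies. ∎

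For the Gaussian kernel and $p\le2$, part (iii) confirms the usual variance formulas, including the one used by Huh and Park (2015). If $V(v)\asymp|v|^s$ at infinity with $s<p$, then $m(h)\asymp h^{p-s}$ and the exact condition is

$$
nh^{d+2(p-s)}\to\infty .
$$

For example, the univariate Gaussian local quartic fit loses its normal limit at the familiar order $h\asymp n^{-1/5}$. With the logistic kernel, the local quadratic fit loses it at $h\asymp n^{-1/3}$.

We next identify the limits for $\Omega=(0,1)$ and $K=\phi$. Let $H_j$ be the monic Hermite polynomials, so that $\langle H_j,H_k\rangle=j!\,\delta_{jk}$, and write $\xi=\sum_{j\le p}Z_jH_j$. Put

$$
\lambda_{j,n}=\frac{h^{j-2}}{\sigma_n}=\{nh^{2j-3}f(x)\}^{1/2},\qquad
c_p(x)=\inf_{0<a<x,\ 0<b<1-x}\frac{ba^{3-p}+ab^{3-p}}{a+b}.
$$

**Theorem 3.** *Let $\Omega=(0,1)$, $K=\phi$ and $p\ge3$, and assume (A.2) and (A.3). Suppose that $\lambda_{j,n}\to\lambda_j\in[0,\infty]$ for $j=p-1,p$. Then*

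$$
(\hat P_n-P_h)/\sigma_n\Rightarrow\sum_{j\le p}Z_j^*H_j,
$$

*where $Z_j^*=Z_j$ with the following exceptions.*

(i) *If $p$ is even,*
$$
Z_p^*=\min\Big\{Z_p,\ \frac{\lambda_p}{2\max(x,1-x)^{p-2}}\Big\}.
$$

(ii) *If $p$ is odd and $\lambda_{p-1}=\infty$, which is automatic for $p=3$,*
$$
Z_p^*=\mathrm{med}\Big\{-\frac{\lambda_p}{2x^{p-2}},\ Z_p,\ \frac{\lambda_p}{2(1-x)^{p-2}}\Big\}.
$$

(iii) *If $p$ is odd and $\lambda_{p-1}<\infty$,*
$$
Z_p^*=0,\qquad Z_{p-1}^*=\min\{Z_{p-1},\ \lambda_{p-1}c_p(x)/2\}.
$$

**Proof.** Theorem 2 covers $\lambda_p=\infty$, so assume $\lambda_p<\infty$. Write $Q=\sum_j q_jv^j$ and $I=(-x,1-x)$. We have

$$
D_n=\{Q:\ \sigma_nQ(u/h)\le1+u^2/(2h^2)\text{ for all }u\in I\}.\tag{3.3}
$$

We show that $D_n\to D$, where

$$
D=\begin{cases}\{Q:\ q_pu^p\le\lambda_pu^2/2\text{ for all }u\in I\}&\text{in cases (i) and (ii)},\\
\{Q:\ q_p=0,\ q_{p-1}\le\lambda_{p-1}c_p(x)/2\}&\text{in case (iii)}.\end{cases}
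$$

This suffices by Theorem 1. Indeed, $q_p$ and $q_{p-1}$ are also the coefficients of $H_p$ and $H_{p-1}$ in $Q$. By orthogonality, $\Pi_D$ truncates these coefficients as stated and leaves the others unchanged.

First, let $Q_n\in D_n$ and $Q_n\to Q$ along a subsequence. Multiplying (3.3) by $h^p/\sigma_n$ and taking limits gives $q_pu^p\le\lambda_pu^2/2$ on $I$. This shows $Q\in D$ in cases (i) and (ii).

In case (iii) we have $\lambda_p=0$, so $q_p=0$. Multiplying (3.3) by $h^{p-1}/(\sigma_nu^{p-1})$ gives, for fixed $u\in I\setminus\{0\}$,

$$
q_{n,p}\,u/h+q_{n,p-1}\le\lambda_{p-1}u^{3-p}/2+o(1).
$$

Average this inequality at $u=-a$ and $u=b$ with weights $b/(a+b)$ and $a/(a+b)$. The first term cancels, and we obtain $Q\in D$.

Second, we show that each $Q\in D$ is a limit of points of $D_n$. By density, we may assume that the bounds on $q_p$ or $q_{p-1}$ are strict, except when they force $q_p=0$. We use two observations.

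* A polynomial that is bounded above belongs to $D_n$ for large $n$.
* If $k\ge2$ and $\lambda_{k,n}\to\infty$, then every polynomial $B$ of degree at most $k$ satisfies $\sigma_n|B|\le o(1)V$ uniformly on $J_h$. This holds because $|v|\le1/h$ there, so that $\sigma_n|v|^j\le v^2/\lambda_{k,n}$ for $2\le j\le k$.

The first observation settles case (i) with $\lambda_p=0$ and case (iii) with $\lambda_{p-1}=0$. The second settles case (ii) with $\lambda_p=0$.

Suppose that $\lambda_p>0$. For some $0<\theta<1$ we have $q_pu^p\le\theta\lambda_pu^2/2$ on $I$, that is,

$$
\sigma_nq_pv^p\le\theta(\lambda_p/\lambda_{p,n})\,v^2/2\quad\text{on }J_h .
$$

The lower terms are absorbed by the second observation, since $\lambda_{p-1,n}=\lambda_{p,n}/h\to\infty$. Hence $Q\in D_n$ for large $n$.

It remains to treat case (iii) with $\lambda_{p-1}>0$. Choose $0<\theta<1$ so that $\kappa=\theta\lambda_{p-1}/2$ satisfies $q_{p-1}\le\kappa c_p(x)$. By the definition of $c_p(x)$,

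$$
\frac{q_{p-1}-\kappa a^{3-p}}{a}\le\frac{\kappa b^{3-p}-q_{p-1}}{b}\qquad(0<a<x,\ 0<b<1-x).
$$

Let $y$ lie between the supremum of the left side and the infimum of the right side. Then $q_{p-1}+yu\le\kappa u^{3-p}$ on $I\setminus\{0\}$, and hence

$$
\sigma_n(q_{p-1}v^{p-1}+hyv^p)\le\theta(\lambda_{p-1}/\lambda_{p-1,n})\,v^2/2\quad\text{on }J_h .
$$

Since $\lambda_{p-2,n}\to\infty$, the lower terms are again absorbed. Thus $Q+hyv^p\in D_n$ for large $n$, and this sequence converges to $Q$. ∎

Reading off the coefficient of $v$ for $p=3$ gives (2.2). The same limits describe a window of the scale-space surface. Let $S$ be a compact rectangle in $\mathbb R\times(0,\infty)$. For $(t,s)\in S$, let $U_n(t,s)$ be $\{nshf(x)\}^{1/2}$ times the difference between the sample and population fits at location $x+th$ and bandwidth $sh$. With $W$ a two-sided standard Brownian motion, put

$$
Z_j(t,s)=\frac1{j!\sqrt s}\int(H_j\phi)\Big(\frac{u-t}{s}\Big)\,dW(u).
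$$

**Corollary 1.** *Under the assumptions of Theorem 3, $U_n$ converges weakly, in the uniform norm on $S$, to $\sum_jZ_j^*(t,s)H_j$. Here $Z_j^*(t,s)$ is obtained from $Z_j(t,s)$ as in Theorem 3, with $s^{j-3/2}\lambda_j$ in place of $\lambda_j$.*

**Proof.** Let $\xi_n(t,s)$ be the analogue of $\xi_n$ at the new location and bandwidth, still normalized with $f(x)$. Then $\langle\xi_n(t,s),Q\rangle$ is the centered version of

$$
\{nshf(x)\}^{-1/2}\sum_i(\phi Q)\Big(\frac{X_i-x-th}{sh}\Big).
$$

Since $f$ is bounded, this process and its derivatives in $(t,s)$ up to order two have uniformly bounded second moments. The Sobolev space $W^{2,2}(S)$ embeds compactly in $C(S)$, so the process is tight. By the Lindeberg theorem, $\xi_n(\cdot,\cdot)\Rightarrow\sum_jZ_j(\cdot,\cdot)H_j$.

Now let $(t_n,s_n)\to(t,s)$. The proof of Theorem 1 is unchanged at location $x+t_nh$ and bandwidth $s_nh$, with $\gamma=g(x)$. The rescaled domain lies between $J_{h'}$ and $J_{h''}$ for some $h',h''\sim sh$. The set convergence in Theorem 3 depends only on the limits of the ratios $h^{j-2}/\sigma_n$, which are now multiplied by $s^{j-3/2}$.

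Therefore the deterministic map from $\xi_n(t_n,s_n)$ to $U_n(t_n,s_n)$ converges to the stated truncation, uniformly on bounded sets. The sequence $(t_n,s_n)$ was arbitrary and the truncation is continuous in $s$, so the convergence is uniform on $S$. The continuous mapping theorem completes the proof. ∎

Finally, let $\Omega=\mathbb R^d$ and let $K$ be the standard normal density. If $p\ge3$ is odd, the integral in (2.1) is infinite unless $P^{[p]}=0$, and the fit is that of degree $p-1$. So let $p\ge4$ be even, and put

$$
G(v)=\sum_{|\alpha|=p}\frac{\partial^\alpha g(x)}{\alpha!}v^\alpha,\qquad
\mathcal N=\{P\in\mathcal P:\ P^{[p]}\le0\text{ on }\mathbb R^d\}.
$$

**Theorem 4.** *Let $\Omega=\mathbb R^d$, let $K$ be the standard normal density and let $p\ge4$ be even. Assume (A.2) and (A.3), and put $\epsilon_n=\sigma_n+h^p$. With probability tending to one $\hat P_n$ exists uniquely, and*

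$$
\hat P_n=\Pi_{\mathcal N}(T_h+\sigma_n\xi_n)+o_P(\epsilon_n).\tag{3.4}
$$

*If $G(w)>0$ for some $w$, then $|\hat g(x)-g(x)|/\epsilon_n$ is bounded away from zero and infinity in probability. In that case no bandwidth sequence satisfying (A.3) gives a rate faster than $n^{-p/(2p+d)}$.*

**Proof.** Let $r(u)$ be the Taylor polynomial of $g(x+u)$ of degree $p-1$, and take

$$
A_n(v)=r(hv)-\epsilon_n|v|^p .
$$

Then $A_n\to g(x)$ and $A_n(v)\le r(hv)-|hv|^p$, which is uniformly bounded above. So Lemma 1 applies.

We have $|f(x+hv)-e^{A_n(v)}|\le C\epsilon_n|v|^p$ for all $v$. This follows from Taylor's theorem when $|hv|$ is small, and from the boundedness of both terms otherwise. For fixed $v$, the difference equals $f(x)(T_h-A_n)(v)+o(\epsilon_n)$. Dominated convergence in (3.2) gives

$$
A_n+\epsilon_n\zeta_n=T_h+\sigma_n\xi_n+o(\epsilon_n),
$$

and in particular $\zeta_n=O_P(1)$.

Let $C=\{Q:Q^{[p]}\le|v|^p\}$. Since $V$ is quadratic, $C_n\subset C$. Conversely, suppose that $Q^{[p]}\le(1-2\delta)|v|^p$ for some $\delta>0$. Then $A_n+\epsilon_nQ\le r(hv)-\delta|hv|^p+O(1)$, which is uniformly bounded above. The argument for (3.1) shows that $Q\in C_n$ for large $n$. Hence $C_n\to C$. Since $A_n+\epsilon_nC=\mathcal N$, Lemma 1 gives (3.4).

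For the second statement we use the duality between nonnegative forms and sums of powers (see Reznick, 1992). For a unit vector $w$, Gaussian integration by parts gives

$$
\langle P,H_p(w\cdot v)\rangle=p!\,P^{[p]}(w).
$$

So $\mathcal N$ is the polar of the cone of polynomials $\int H_p(w\cdot v)\,\mu(dw)$, where $\mu$ ranges over the finite positive measures on the unit sphere. The value of such a polynomial at $v=0$ is $H_p(0)\ne0$ times the mass of $\mu$. This cone is therefore closed, and it equals the polar cone $\mathcal N^\circ$.

Put $b(P)=(\Pi_{\mathcal N^\circ}P)(0)$. The function $b$ is continuous and positively homogeneous. It depends only on $P^{[p]}$, because polynomials of lower degree are orthogonal to $\mathcal N^\circ$. It is nonzero exactly when $P\notin\mathcal N$. The decomposition $P=\Pi_{\mathcal N}P+\Pi_{\mathcal N^\circ}P$ turns (3.4) into

$$
\hat g(x)-g(x)=\sigma_n\xi_n(0)-b(h^pG+\sigma_n\xi_n)+o_P(\epsilon_n).\tag{3.5}
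$$

Along any subsequence with $h^p/\epsilon_n\to\rho$, the left side divided by $\epsilon_n$ converges in law to

$$
(1-\rho)\xi(0)-b\{\rho G+(1-\rho)\xi\}.
$$

If $\rho=1$, this is the nonzero constant $-b(G)$. If $\rho<1$, it has no atoms, because $\xi(0)$ is nondegenerate normal given $\xi^{[p]}$. Thus no subsequential limit has an atom at zero. Finally, $\epsilon_n\ge cn^{-p/(2p+d)}$ for every $h$. ∎

For $d=1$ and $p=4$, (3.5) reads

$$
\hat g(x)-g(x)=\sigma_n\xi_n(0)-3\max\Big\{\frac{h^4g^{(4)}(x)}{24}+\sigma_nZ_{4,n},\ 0\Big\}+o_P(\sigma_n+h^4),
$$

where $Z_{4,n}$ is the leading coefficient of $\xi_n$. Wherever $g^{(4)}(x)>0$, the best rate is $n^{-4/9}$. With a compactly supported kernel and a sufficiently smooth $g$, the bias is $O(h^6)$ and the rate is $n^{-6/13}$ (Loader, 1996).

Such points exist for every positive, non-normal $C^4$ density with $g(u)=o(|u|^3)$ in both tails. Otherwise $g''$ would be concave and nonconstant, which forces $g(u)\le-c|u|^3$ in one tail.

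## Appendix

We compute the constants in Section 2.2. The covariances are

$$
\mathrm{Cov}(Z_j,Z_k)=\frac1{j!\,k!}\int H_jH_k\phi^2\,dv .
$$

For $k=1,2,3$, the integral $2\sqrt\pi\int v^{2k}\phi^2\,dv$ equals $1/2$, $3/4$ and $15/8$, respectively. With $H_1=v$ and $H_3=v^3-3v$, we obtain

$$
\mathrm{Var}\,Z_1=\frac1{4\sqrt\pi},\qquad 
\mathrm{Cov}(Z_1,Z_3)=-\frac1{16\sqrt\pi},\qquad 
\mathrm{Var}\,Z_3=\frac5{192\sqrt\pi}.
$$

Hence $\mathrm{Var}(Z_1-3Z_3)=55/(64\sqrt\pi)$. For $\lambda=0$, the nominal 5% test has limiting level $2\Phi(-1.96\sqrt{55}/4)\approx0.0003$.

For $0<\lambda<\infty$, the limit $Y=Z_1-3Z_3^*$ differs from $Z_1$ by a bounded amount. If $Y$ were normal, a comparison of tails would give $\mathrm{Var}\,Y=\mathrm{Var}\,Z_1$. But Stein's identity gives

$$
\mathrm{Cov}(Z_1,Z_3^*)=\mathrm{Cov}(Z_1,Z_3)\Pr(Z_3^*=Z_3)<0,
$$

so $\mathrm{Var}\,Y>\mathrm{Var}\,Z_1$. Therefore $Y$ is not normal.
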